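# On the Closed-Form Landscape for Low-Rank Linear Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank linear autoencoders are known to have closed-form solutions under penalties that only shrink singular values, and under Tikhonov penalties. We prove that there are no other cases among fixed convex quadratic penalties, with or without an added nuclear norm. For $n$ items and rank $2\le k\le n/2-1$, every other such penalty forces an exact formula to solve a polynomial of degree at least $\binom nk$, even when radicals are free. This holds for almost every Gram matrix whose eigenvalues are large and well separated.

We also prove that low-rank EASE and EDLAE, with a hard zero-diagonal constraint, need degree at least $\binom{\lfloor n/2\rfloor-1}{k-1}$. This bound holds for $n\ge12$ and the same ranks, almost everywhere on a nonempty open set of inputs. Both results concern exact solutions and use no complexity assumption.

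## 1 Introduction

Linear autoencoders are among the strongest models on standard recommendation benchmarks, and several can be trained with one matrix inversion or one SVD. Li et al. (2026) sorted the leading linear models into two families. Nuclear-norm models have low-rank closed forms, but they retain the singular vectors of the data. Frobenius-norm models such as EASE and EDLAE (Steck, 2019, 2020) can move those vectors and predict better. However, no closed form was known for their low-rank, zero-diagonal versions, so Li et al. proposed two approximate ones. This leaves a basic question:

*Which regularizers give a low-rank autoencoder an exact closed form?*

We answer it for all fixed convex quadratic regularizers, optionally combined with a nuclear norm, at ranks $2\le k\le n/2-1$. Within this class, **Tikhonov regularization is the only way to move the singular vectors and keep a closed form**. The gap is large. On data with well-separated eigenvalues, a solvable model needs one $n\times n$ eigendecomposition, and every other model needs an eigenproblem of size at least $\binom nk$.

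A separate argument treats the hard zero-diagonal constraint. It shows that the formula missing from Li et al. does not exist, unless one accepts eigenproblems of size $\binom{\lfloor n/2\rfloor-1}{k-1}$.

## 2 Background and overview

**The model.** Let $X\in\mathbb R^{m\times n}$ be the user–item matrix. Let $G=X^TX$ have eigenvalues $g_1\ge\dots\ge g_n$ and leading eigenvectors $V_k$. We study

$$\mathrm{OPT}(G)=\min_{\operatorname{rank}W\le k}\ \|X-XW\|_F^2+R(W)+2\nu\|W\|_* .\tag{1}$$

Here $\nu\ge0$, and $R(W)=\langle W,\mathcal R(W)\rangle$ for an arbitrary self-adjoint positive semidefinite operator $\mathcal R$ on $n\times n$ matrices. Neither depends on $X$. We write $R(\cdot,\cdot)$ for the associated bilinear form.

**Closed forms.** Fix any countable field $\mathbb K\subset\mathbb R$ containing the hyper-parameters. A *formula of order $N$* starts from $\mathbb K$ and the entries of $G$. It uses finitely many arithmetic operations, radicals of any index, and roots of polynomials of degree at most $N$. The sequence of operations may depend on the input.

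Such a formula can invert matrices of any size, and it can perform any number of eigendecompositions and SVDs of size at most $N$. For $N\ge n$, a formula for a minimizer gives one for the optimal value. We therefore prove lower bounds for the value.

### 2.1 Nuclear-norm and Frobenius-norm based regularizations

Two families are solvable.

*A1. Spectral models.* For some scalars $a,c$, we have $\mathcal R(S)=aS+c\operatorname{tr}(S)I$ for every symmetric $S$. The weight $\nu$ is arbitrary. Ridge, the nuclear norm and their sum belong here.

*A2. Tikhonov models* (Jin et al., 2021). Here $\nu=0$ and $\mathcal R(W)=\Lambda W$ for a matrix $\Lambda\succeq0$.

**Our results.** Let $\mathcal U_\gamma$ be the set of symmetric $G$ with $g_n>\gamma$ and $g_i-g_{i+1}>\gamma$ for all $i<n$. This is the regime of many users: it contains all large multiples of any positive definite matrix with distinct eigenvalues.

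**Theorem 1.** *Let $2\le k\le n/2-1$, and let $\gamma$ be sufficiently large in terms of $n,R,\nu$.*

1. *In case A1, for $G\in\mathcal U_\gamma$, problem (1) is solved by $W=V_k\operatorname{diag}(w)V_k^T$, where $(g_i+a)w_i+c\sum_jw_j=g_i-\nu$.*
2. *In case A2, for $G\succ0$, it is solved by $W=(G+\Lambda)^{-1}G\Pi$, where $\Pi$ projects onto $k$ leading eigenvectors of $G(G+\Lambda)^{-1}G$.*
3. *In every other case, for almost every $G\in\mathcal U_\gamma$, no formula of order less than $\binom nk$ gives $\mathrm{OPT}(G)$.*

Part 2 is known and part 1 is a short calculation. Part 3 is the contribution. It has three immediate consequences in this range of ranks.

- An entrywise penalty $\sum\lambda_{ij}W_{ij}^2$ is solvable exactly when $\lambda_{ij}$ does not depend on $j$.
- Adding any positive penalty $\mu\sum_iW_{ii}^2$ to ridge destroys the closed form.
- A Tikhonov penalty plus a nuclear norm with $\nu>0$ is solvable only when $\Lambda$ is scalar.

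### 2.2 Zero-diagonal regularizations

*A3. Low-rank EASE and EDLAE.* In the formulation of Li et al., these minimize $\|X-XW\|_F^2+\|\Lambda^{1/2}W\|_F^2$ subject to $\operatorname{rank}W\le k$ and $\operatorname{diag}W=0$. The matrix $\Lambda$ is diagonal, with $\Lambda_{ii}=\lambda+\kappa(X^TX)_{ii}$ and $\lambda,\kappa\ge0$. The optimal loss is $v(X^TX+\Lambda)-\operatorname{tr}\Lambda$, where

$$v(G)=\min\{\operatorname{tr}((I-W)^TG(I-W)):\operatorname{rank}W\le k,\ \operatorname{diag}W=0\}.$$

**Theorem 2.** *Let $n\ge12$ and $2\le k\le n/2-1$. There is a nonempty open cone of positive definite matrices such that, for almost every $G$ in it, no formula of order less than $\binom{\lfloor n/2\rfloor-1}{k-1}$ gives $v(G)$.*

Both bounds persist for binary interactions.

**Corollary 1.** *Let the hyper-parameters be rational and let $\mathbb K=\mathbb Q$. Draw the rows of $X$ independently from a distribution with full support on $\{0,1\}^n$, and let $m\to\infty$.*

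1. *In the setting of Theorem 1(3), its bound holds with probability tending to one whenever the second-moment matrix has distinct eigenvalues.*
2. *In the setting of Theorem 2, its bound holds for the optimal loss of A3 with probability tending to one, for a nonempty open set of distributions.*

## 3 Quadratic and nuclear-norm based regularization

**Hard functions.** A group *involves* the alternating group $\mathrm{Alt}(d)$ if one of its subgroups maps onto $\mathrm{Alt}(d)$. Call an algebraic function of $G$ *$d$-hard* if its monodromy group, which is its Galois group over $\mathbb C(G)$, involves $\mathrm{Alt}(d)$.

**Lemma 1.** *Let $d\ge5$, and let $f$ be $d$-hard and algebraic over $\mathbb K(G)$. If the entries $G_{ij}$, $i\le j$, are algebraically independent over $\mathbb K$, then $f(G)$ has no formula of order less than $d$.*

The independence condition holds for almost every $G$.

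**Reduction to projectors.** Every feasible $W$ satisfies $W=W\Pi$ for some orthogonal projector $\Pi$ of rank $k$. Let $F(\Pi)$ be the least loss for a given $\Pi$. Write $\operatorname{sym}Z=(Z+Z^T)/2$ and put

$$\Sigma=G^{-1},\qquad Y=(\mathcal R(\Pi)+\nu\Pi)\Pi,\qquad Q(Z)=R(Z)+\nu\|Z\|_F^2-\nu\|\operatorname{sym}(\Pi Z)\|_F^2 .$$

**Lemma 2.** *For small $\Sigma\succ0$, we have $F(\Pi)=\operatorname{tr}G-\operatorname{tr}(G\Pi)+\Psi(\Pi;\Sigma)$. The function $\Psi$ is analytic near $\Sigma=0$, with Taylor coefficients polynomial in $\Pi$:*

$$\Psi=R(\Pi)+2\nu k-\operatorname{tr}(Y^T\Sigma Y)+Q(\Sigma Y)+O(\|\Sigma\|^3).\tag{2}$$

*For large $\gamma$ and $G\in\mathcal U_\gamma$, there is exactly one real critical point $\Pi_I$ of $F$ for each $k$-subset $I\subset[n]$. It is analytic in $G$ and lies within $O(1/\gamma)$ of the eigenprojector indexed by $I$. The minimizer is $\Pi_{[k]}$.*

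Terms linear in $\Pi$ can be absorbed into $G$. A *shift* is a real-analytic symmetric matrix function $D(\Sigma)$ defined near zero. Set $H=G-D(\Sigma)$. Then $\Theta=H^{-1}=(I-\Sigma D)^{-1}\Sigma$ is a local coordinate that can replace $\Sigma$, and

$$F=\operatorname{tr}G-\operatorname{tr}(H\Pi)+\Phi(\Pi;\Theta),\qquad \Phi=\Psi-\operatorname{tr}(D\Pi).$$

Let $\Phi_j$ be the part of $\Phi$ of degree $j$ in $\Theta$.

**Coupling between latent directions.** Take an oriented orthonormal frame $v_1,\dots,v_n$, and let $\Theta=\sum\theta_iv_iv_i^T$ with $\theta_1=\theta_2=\theta$. Let $P$ be the projector onto $\operatorname{span}(v_1,v_2)$, and put $\xi=(v_1-\mathrm iv_2)/2$. For each $(k-1)$-subset $K\subset\{3,\dots,n\}$, define

$$\Pi^K(z)=\sum_{j\in K}v_jv_j^T+\tfrac12P+z\,\xi\xi^T+z^{-1}\bar\xi\bar\xi^T.$$

As $z$ traverses the unit circle, one latent direction rotates in the plane and the other $k-1$ stay fixed.

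A polynomial $\psi(\Pi;\Theta)$ is *separable* if $\psi(\Pi^K(z);\Theta)-\psi(\Pi^{K'}(z);\Theta)$ is independent of $z$, for all such frames, $\Theta$, $K$ and $K'$. Functions affine in $\Pi$ are separable.

The model is *coupled* if there are a shift and integers $0\le s\le r\le2s$ such that:

- $\Phi_j=0$ for $j<s$;
- $\Phi_j(\Pi;\Theta)=0$ whenever $\Pi$ commutes with $\Theta$, for $j<r$;
- $\Phi_r$ is not separable.

The next two propositions assume $2\le k\le n/2-1$.

**Proposition 1.** *If the model is coupled, then $\mathrm{OPT}$ on $\mathcal U_\gamma$ is $\binom nk$-hard.*

**Proposition 2.** *Every model outside A1 and A2 is coupled.*

We explain the intuition here and give the proofs in the Appendix. For PCA, a complex loop that exchanges two eigenvalues swaps $\binom{n-2}{k-1}$ pairs of critical points at once. These loops generate only $n!$ permutations. In a coupled model, the place where a pair collides depends on the other retained directions. Each pair can then be swapped by itself, and these swaps generate every permutation of the $\binom nk$ critical points.

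*Proof of Theorem 1.* Part 3 follows from the two propositions and Lemma 1.

In part 1, the $w_i$ are close to one. At the stated $W$, the matrix $G(W-I)+\mathcal R(W)+\nu V_kV_k^T$ is diagonal in the eigenbasis of $G$, and its first $k$ entries vanish. So $W$ is critical among rank-$k$ matrices. By convexity it is optimal for $\Pi=V_kV_k^T$, and this projector is critical for $F$. Lemma 2 identifies it with $\Pi_{[k]}$.

In part 2, minimizing for fixed $\Pi$ gives the stated $W$ and $F=\operatorname{tr}G-\operatorname{tr}(G(G+\Lambda)^{-1}G\Pi)$. ∎

## 4 Low-rank zero-diagonal regularization

A hard constraint does not weaken as the number of users grows, so Lemma 2 does not apply to A3. We use weakly correlated items of two popularity levels instead. In the limit, only the columns of the popular items affect the loss. The remaining items supply unconstrained rows, which create a PCA problem. One correlated pair of popular items then couples its latent directions through the zero diagonal.

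The optimum of this limiting problem determines an intersection point of a general line with an irreducible plane curve of large degree. The following lemma carries the resulting Galois group back to the original problem. Write $\mathrm{Gal}(x/\mathbb F)$ for the Galois group of the minimal polynomial of $x$ over $\mathbb F$.

**Lemma 3.** *Let $f(\varepsilon)$ be semialgebraic over a countable field $\mathbb F\subset\mathbb R$, with a finite limit $f_0$ as $\varepsilon\downarrow0$. If $\mathrm{Gal}(f_0/\mathbb F)$ involves $\mathrm{Alt}(d)$, then so does $\mathrm{Gal}(f(\varepsilon)/\mathbb F(\varepsilon))$ for all small $\varepsilon>0$ transcendental over $\mathbb F$.*

The construction is in Appendix B.5.

## 5 Conclusion and Discussion

Within the class (1), at ranks $2\le k\le n/2-1$, a closed-form model either keeps the singular vectors on well-separated data or is a Tikhonov model. Combining a non-scalar Tikhonov penalty with a nuclear norm loses the closed form. So does the zero diagonal of EASE and EDLAE, which explains why the low-rank formulas of Li et al. had to be approximate.

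These results do not limit numerical or approximate methods. Theorem 1 does not cover nuclear norms with unequal weights. Theorem 2 is proved on an open cone, and we do not know whether it holds almost everywhere. It also does not cover the variant that subtracts the diagonal from an unconstrained low-rank matrix.

## References

- E. Arbarello, M. Cornalba, P. Griffiths, J. Harris. *Geometry of Algebraic Curves I*. Springer, 1985.
- C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.*, 1988.
- M. Bannister, W. Devanny, D. Eppstein, M. Goodrich. The Galois complexity of graph drawing. *J. Graph Algorithms Appl.*, 2015.
- N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
- R. Guo, X. Li, H. Zhou, Y. Zhou, R. Jin. Generalizing linear autoencoder recommenders with decoupled expected quadratic loss. arXiv:2603.07402, 2026.
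- R. Jin et al. Towards a better understanding of linear models for recommendation. KDD, 2021.
- K. Kozhasov, A. Muniz, Y. Qi, L. Sodomaco. On the minimal algebraic complexity of the rank-one approximation problem for general inner products. arXiv:2309.15105, 2023.
- K. Kubjas, L. Sodomaco, E. Tsigaridas. Exact solutions in low-rank approximation with zeros. arXiv:2010.15636, 2020.
- D. Li, Z. Liu, R. Jin, H. Zhou, Z. Liu, J. Gao, B. Ren. On the regularization landscape for the linear recommendation models. arXiv:2609.11876, 2026.
- I. Markovsky, S. Van Huffel. Left versus right representations for solving weighted low rank approximation problems. *Linear Algebra Appl.*, 2007.
- G. Ottaviani, P.-J. Spaenlehauer, B. Sturmfels. Exact solutions in structured low-rank approximation. *SIAM J. Matrix Anal. Appl.*, 2014.
- J.-P. Serre. *Topics in Galois Theory*. Jones and Bartlett, 1992.
- H. Steck. Embarrassingly shallow autoencoders for sparse data. WWW, 2019.
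- H. Steck. Autoencoders that don't overfit towards the identity. NeurIPS, 2020.
- M. Trager, K. Kohn, J. Bruna. Pure and spurious critical points: a geometric study of linear networks. ICLR, 2020.

## Appendix A: Related Work

Jin et al. (2021) and Li et al. (2026) give low-rank closed forms for Tikhonov models. Guo et al. (2026) give one for dropout losses in which all columns share a Gram matrix, and note that their derivation fails otherwise. These are sufficient conditions for solvability.

Weighted low-rank approximation is generally regarded as having no SVD solution (Markovsky and Van Huffel, 2007). It is NP-hard when the weights are part of the input (Gillis and Glineur, 2011). Ottaviani et al. (2014) and Kozhasov et al. (2023) count its complex critical points, and Trager et al. (2020) relate such counts to linear networks. Kubjas et al. (2020) study prescribed zeros. They give exact counts in rank one and report experiments indicating exponential growth in the number of zeros.

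In those counting results the target varies independently of the metric. In an autoencoder, a single symmetric matrix determines both. A large count also does not exclude a closed form, since PCA itself has $\binom nk$ critical points.

Using Galois groups to exclude exact formulas in optimization goes back to Bajaj (1988). Bannister et al. (2015) study computation models based on radicals and on roots of bounded degree.

## Appendix B: Proofs

### B.1 Proofs of Lemmas 1 and 3

*Lemma 1.* By algebraic independence, $\mathrm{Gal}(f(G)/\mathbb K(G))$ is the generic Galois group, so it involves $\mathrm{Alt}(d)$. Given a formula of order $N$, adjoin all conjugates at each step. This gives a subnormal series of that group whose factors are solvable or have at most $N!$ elements. The simple group $\mathrm{Alt}(d)$ is involved in one factor. Hence $d!/2\le N!$, so $N\ge d$. ∎

*Lemma 3.* Near zero, $f$ and its conjugates over $\mathbb F(\varepsilon)$ are Puiseux series with coefficients in $\overline{\mathbb F}$. Acting on coefficients gives a homomorphism from $\mathrm{Gal}(\overline{\mathbb F}/\mathbb F)$ to the Galois group of $f$. Its kernel fixes every conjugate of $f$, and therefore every conjugate of $f_0$. So its image maps onto $\mathrm{Gal}(f_0/\mathbb F)$. Substituting a transcendental number for $\varepsilon$ does not change the group of $f$. ∎

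### B.2 Proof of Lemma 2

Write $W=\Pi+Z$ with $Z=Z\Pi$. The reconstruction error is $\operatorname{tr}(G(I-\Pi))+\operatorname{tr}(Z^TGZ)$. Also

$$\|\Pi+Z\|_*=\operatorname{tr}(I+\Pi Z+Z^T\Pi+Z^TZ)^{1/2}-(n-k).$$

So the penalty is analytic near $Z=0$, with coefficients polynomial in $\Pi$. It equals

$$R(\Pi)+2\nu k+2\langle Y,Z\rangle+Q(Z)+O(\|Z\|^3).$$

Stationarity in $Z$ has the form $Z=-\Sigma h(Z)$, with $h(Z)=Y+O(\|Z\|)$. This equation has a unique small solution, analytic in $\Sigma$, and $\operatorname{tr}(Z^TGZ)=\operatorname{tr}(h^T\Sigma h)$ is analytic as well. For real $G\succ0$, the solution is the minimizer by convexity. Substitution gives (2). The construction is uniform on compact sets of complex symmetric idempotents $\Pi$.

A real $\Pi$ is critical exactly when it commutes with $G-\nabla_\Pi\Psi$. The gradient is bounded and Lipschitz, uniformly for small $\Sigma$. On $\mathcal U_\gamma$, criticality therefore means that $\Pi$ is the eigenprojector of $G-\nabla_\Pi\Psi$ for some index set $I$.

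For each $I$, the standard perturbation bound for eigenprojectors makes this fixed-point map a contraction with constant $O(1/\gamma)$. This gives existence, uniqueness and analyticity. Finally,

$$F(\Pi_I)=\operatorname{tr}G-\sum_{i\in I}g_i+O(1),\tag{3}$$

so $I=[k]$ gives the minimum. ∎

### B.3 Proof of Proposition 1

Put $\psi_K(z)=\Phi_r(\Pi^K(z);\Theta)$. This is a Laurent polynomial that is real on the unit circle.

*Step 1: the functions $\psi_K$ are distinct.* Write $K\sim K'$ if $\psi_K'(z)=\psi_{K'}'(\pm z)$ for one choice of sign, identically in $z$, the frame and $\Theta$. This equivalence relation is invariant under permutations of $\{3,\dots,n\}$. These act primitively on $(k-1)$-subsets, because $1\le k-1<(n-2)/2$. So there is either one class, or every class is a singleton.

If there is one class, the finer relation using only the plus sign has at most two classes. By primitivity it has one, which makes $\Phi_r$ separable. Hence all classes are singletons.

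Fix a general real frame and general positive $\theta_i$, so that none of these identities holds for $K\ne K'$. We may do this with the double eigenvalue of $H_0=\Theta^{-1}$ in any prescribed positions $j,j+1$ of the ordering.

*Step 2: a model problem.* The critical points of $\psi_K(z)-\alpha z-\beta/z$ in $\mathbb C^*$ solve

$$z^2\psi_K'(z)=\alpha z^2-\beta.\tag{4}$$

They form a finite covering of the complement of a curve $\Delta_K\subset\mathbb C^2$, which we now describe.

If $\psi_K=\alpha_Kz+\bar\alpha_K/z+\text{const}$, then $\Delta_K$ consists of the lines $\alpha=\alpha_K$ and $\beta=\bar\alpha_K$.

Otherwise, the extreme coefficients of (4) are nonzero constants, and $\Delta_K$ is the locus of multiple roots. It is the irreducible curve parametrized by

$$\alpha=\frac{(z^2\psi_K')'}{2z},\qquad\beta=\alpha z^2-z^2\psi_K'.$$

On it, $d\beta/d\alpha=z^2$. So it is not a line, and it determines the curve $\{(z^2,z^2\psi_K'(z))\}$. By Step 1, different $\Delta_K$ have no common component.

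For large $|\alpha|=|\beta|$, equation (4) has two simple roots near $\pm\sqrt{\beta/\alpha}$. Rotating $\alpha$ once exchanges them. The fundamental group of $\mathbb C^2\setminus\Delta_K$ is generated by meridians around general points of $\Delta_K$. These meridians can be chosen contractible in the complement of the other curves. Hence some loop exchanges the two roots for $K$ and fixes all roots for every other $K'$. We base it at a large real point $\alpha=\beta$.

*Step 3: transfer to the autoencoder.* Take $H=H_0/\varepsilon+\varepsilon^rT$. Here $T$ is the complex symmetric traceless matrix on the plane of $P$ with $\operatorname{tr}(T\Pi^K(z))=\alpha z+\beta/z$. It is real when $\beta=\bar\alpha$.

Each curve $z\mapsto\Pi^K(z)$ is a critical manifold of $\operatorname{tr}(H_0\Pi)$ and is nondegenerate in the normal directions. Over any fixed compact annulus, the implicit function theorem therefore eliminates the normal variables from $F$.

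The normal Hessian has size $1/\varepsilon$. The term $T$ contributes no normal gradient, and $\Phi$ contributes $O(\varepsilon^s)$. Elimination thus changes the value by $O(\varepsilon^{2s+1})=O(\varepsilon^{r+1})$. Moreover, $H^{-1}=\varepsilon H_0^{-1}+O(\varepsilon^{r+2}\|T\|)$, and $\Pi^K(z)$ commutes with $H_0$. Up to a constant, the reduced function is

$$\varepsilon^r\big[\psi_K(z)-\alpha z-\beta/z+O(\varepsilon(1+\|T\|))\big].\tag{5}$$

This estimate is uniform while $\varepsilon^rT$ stays bounded.

For small $\varepsilon$, the loop of Step 2 consequently induces the same permutation of critical points of $F$. Critical points near eigenprojectors containing both or neither of $v_1,v_2$ stay isolated and are unaffected.

Now increase the real value $\alpha=\beta$ until $\varepsilon^r\|T\|$ is a large constant. By (5), the two distinguished roots persist along this path. At its end, $G=H+O(1)$ lies in $\mathcal U_\gamma$, and these roots are critical points $\Pi_I$ from Lemma 2.

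We have obtained every transposition of two index sets that differ by replacing $j$ with $j+1$. The set $\mathcal U_\gamma$ is connected and each $\Pi_I$ is single-valued on it, so all these loops can be based at one point. The transpositions connect all $k$-subsets and hence generate their full symmetric group.

The values $F(\Pi_I)$ are semialgebraic over $\mathbb K$, and they are distinct functions by (3). They are therefore branches of one $\binom nk$-hard algebraic function. One of them is $\mathrm{OPT}$. ∎

### B.4 Proof of Proposition 2

Suppose the model is not coupled. Note that $n\ge k+4\ge6$. We use three conventions.

- Polynomial identities extend from real frames to complex frames. If a product vanishes on all frames, one factor does. Both facts hold because $SO(n,\mathbb R)$ is Zariski dense in the irreducible group $SO(n,\mathbb C)$.
- A quadratic form that takes equal values on every orthonormal pair in a subspace is a multiple of $x^Tx$ there. If its rank is below the dimension of the subspace, it is zero there.
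- *Exchanging 3 and 4* means comparing a set $K$ that contains $3$ and avoids $4,5,6$ with the set obtained by replacing $3$ by $4$.

We write $P^\perp=\operatorname{span}(v_3,\dots,v_n)$. Every nonzero isotropic vector, meaning one with $x^Tx=0$, is a multiple of $\xi$ for some real frame.

**Step 1: degree zero.** With no shift and $r=s=0$, the function $R(\Pi)$ must be separable. Put $\beta(x,y)=R(xx^T,yy^T)$.

Exchanging 3 and 4 shows that, for unit vectors $x,x'$, the difference $\beta(x,y)-\beta(x',y)$ does not depend on the unit vector $y\perp x,x'$. Any three vectors have a common orthogonal unit vector, so these differences are additive. Hence $\beta(x,y)=p(x)+\tilde p(y)$ on orthonormal pairs. By symmetry, we may take $\tilde p=p$.

Extend $p$ homogeneously of degree two. It is quadratic on every hyperplane, so $p(x)=x^TBx$ for a symmetric $B$. The polynomial $\beta-p(x)|y|^2-p(y)|x|^2$ is then divisible by $x^Ty$, with a symmetric bilinear quotient.

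Write $\widetilde{\mathcal R}=\mathcal R+\nu\,\mathrm{id}$. We conclude that, for symmetric $S$,

$$\widetilde{\mathcal R}(S)=\Lambda S+\operatorname{tr}(S)B+\operatorname{tr}(BS)I+\mathcal N(S),$$

where $\Lambda$ is symmetric and $\mathcal N(S)$ is skew-symmetric. In particular, $R(\Pi)+2\nu k=\operatorname{tr}(D_0\Pi)$ for some symmetric $D_0$.

**Step 2: degree one.** Use the shift $D_0$, with $r=s=1$. Then $\Phi_1=-\operatorname{tr}(Y^T\Theta Y)$ is separable. Its $\theta_5$ coefficient shows that

$$\phi(\Pi)=y(\Pi)^T\,\Pi\,y(\Pi),\qquad y(S)=\widetilde{\mathcal R}(S)^Tv,\quad v=v_5,$$

satisfies the same comparison identities.

Put $y_+=y(\xi\xi^T)$. Exchanging 3 and 4 in the coefficient of $z^2$ gives

$$y_+^TT'y_++2(\xi^Ty_+)\,\xi^Ty(T')=0$$

for $T'=v_3v_3^T-v_4v_4^T$. By rotation and linearity, this also holds for $T'=\eta\eta^T$, where $\eta=v_3\pm\mathrm iv_4$.

By Witt's extension theorem, the triple $(\xi,\eta+t\xi,v)$ also comes from a complex frame. The coefficient of $t^2$ in the resulting identity is $3(\xi^Ty_+)^2$. So $\xi^Ty_+=0$, and then $\eta^Ty_+=0$.

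It follows that the skew form $\mathcal N(\xi\xi^T)$ vanishes on $\xi^\perp$. Equivalently, $\mathcal N(xx^T)\wedge x=0$ whenever $x^Tx=0$. Thus $\mathcal N(xx^T)\wedge x=(x^Tx)\,\omega(x)$, where $\omega$ is linear in $x$ and $\omega(x)\wedge x=0$.

The Koszul complex is exact: a polynomial form of exterior degree less than $n$ that is killed by $\wedge x$ is a polynomial multiple of $x$. Applying this twice gives $\omega(x)=C\wedge x$ and $\mathcal N(xx^T)=(x^Tx)C+x\wedge Ax$. Here $C$ is a constant skew matrix and $A$ is a constant matrix. Therefore

$$\widetilde{\mathcal R}(S)=(\Lambda-A)S+SA^T+\operatorname{tr}(S)(B+C)+\operatorname{tr}(BS)I.\tag{6}$$

Put $E=\Lambda-A+k(B+C)$. Then

$$\phi=\begin{cases}|\Pi E^Tv|^2,&5\notin K,\\ |\Pi(E^T+A)v+\operatorname{tr}(B\Pi)v|^2,&5\in K.\end{cases}$$

Comparing coefficients of $z^2$ gives $\xi^TB\xi=0$, so $B$ is scalar. Comparing coefficients of $z$ gives $(\xi^T(E^T+A)v)^2=(\xi^TE^Tv)^2$. Hence either $A$ is scalar, which we call case $(+)$, or $A+2E^T$ is scalar, which we call case $(-)$. After adding a scalar matrix to $E$, we have

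$$Y=E\Pi\ \text{ in case }(+),\qquad Y=(I-2\Pi)E\Pi\ \text{ in case }(-).$$

If $E$ is scalar, then $A$ and $\Lambda$ are scalar and $C=0$. This is A1. From now on, assume that $E$ is not scalar.

**Step 3: degree two, square terms.** Use the shift $D_0-E^T\Sigma E$. In both cases, $\Phi_1$ vanishes when $\Pi$ commutes with $\Theta$. So $\Phi_2$ is separable, by taking $s=1$ and $r=2$. Since $\Sigma=\Theta-\Theta D_0\Theta+O(\|\Theta\|^3)$,

$$\Phi_2=Q(\Theta Y)+\operatorname{tr}(Y^T\Theta D_0\Theta Y)+\text{a function affine in }\Pi.$$

Put $v=v_5$ and $w=E^Tv$, so that $Y^Tv=\pm\Pi w$. Up to affine terms, the coefficient of $\theta_5^2$ is

$$R\big(v(\Pi w)^T\big)-\nu\big\|\operatorname{sym}\big(\Pi v(\Pi w)^T\big)\big\|_F^2.$$

Exchange 3 and 4 in the coefficient of $z$. This shows that

$$(\xi^Tw)(x^Tw)\,R(v\xi^T,vx^T)$$

is constant over unit $x\perp v_1,v_2,v_5$. It has rank at most two in $x$, so it vanishes. As $E$ is not scalar, the first two factors do not vanish identically. Hence

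$$R(vx^T,vx'^T)=0\quad\text{for all orthonormal }v,x,x'.\tag{7}$$

So $R(vx^T)$ is a multiple of $|x|^2$ on $v^\perp$. By (6), $R(vv^T,vx^T)=v^T(A^T+C)x$ there. Comparing the coefficient of $z$ for $5\in K$ and $5\notin K$, and cancelling $\xi^Tw$, gives

$$4(v^TEv)\,v^T(A^T+C)x=\nu\,(v^Tv)\,v^TEx\qquad\text{whenever }v^Tx=0.\tag{8}$$

We claim that $\operatorname{sym}E$ is not scalar. Suppose instead that $E=\sigma I+E_a$, with $E_a\ne0$ skew. Since $\operatorname{tr}Y=R(\Pi)+\nu k$, we have $\pm\sigma\ge\nu$ in case $(\pm)$. Also $\sigma\neq0$. Otherwise $\nu=R(\Pi)=0$, and positive semidefiniteness gives $Y=0$ for every $\Pi$, forcing $E=0$.

In case $(-)$, the skew part of $A$ is $2E_a$, so $C=3E_a/k$. Then (8) gives $4|\sigma|(2-3/k)=\nu\le|\sigma|$. This is impossible for $k\ge2$.

In case $(+)$, we have $C=E_a/k$, and (8) gives $\nu=4\sigma/k>0$. Take $\Theta=P$. Exchanging 3 and 4 shows that

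$$R(PE\xi\xi^T,PExx^T)-\tfrac\nu4(\xi^TEx)^2$$

is constant over unit $x\in P^\perp$. The first term vanishes, because $PE\xi$ is a multiple of $\xi$ and $\mathcal R(\xi\xi^T)x=0$. So $\xi^TEx=0$ for all frames, which makes $E$ scalar. This proves the claim.

Now apply (8) to isotropic $v$. Since $v^TEv\ne0$ for a general such $v$, every isotropic vector is a left eigenvector of $A^T+C$. So $A^T+C$ is scalar, and (8) gives $\nu=0$.

Case $(-)$ is now excluded, because there $\operatorname{sym}A$ is not scalar. We are in case $(+)$, with $C=0$ and $E$ symmetric.

**Step 4: degree two, mixed terms.** By (6), for a suitable $c$, the form

$$R(W)-\langle W,\Lambda W\rangle-c(\operatorname{tr}W)^2$$

depends only on $W-W^T$. By (7), it is constant on the matrices $vx^T$ with $v,x$ orthonormal. Subtracting a multiple of $\|W-W^T\|_F^2$ makes it vanish on decomposable bivectors. The remainder is a combination of Plücker quadrics. After changing $\Lambda$ by a scalar,

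$$R(W)=\langle W,\Lambda W\rangle+b\operatorname{tr}(W^2)+c(\operatorname{tr}W)^2+\Omega(W,W).$$

Here $\Omega(xy^T,x'y'^T)=\Omega(x,y,x',y')$ is an alternating four-form, and $E=\Lambda+(b+ck)I$.

Up to affine terms, $\Phi_2=R(\Theta E\Pi)$, and the $\Lambda$ part of this expression is affine. Separability says that the following has the same value at $x=v_3$ and $x=v_4$:

$$b(\xi^T\Theta Ex)(x^T\Theta E\xi)+c(\xi^T\Theta E\xi)(x^T\Theta Ex)+\Omega(\Theta E\xi,\xi,\Theta Ex,x).$$

Its coefficient of $\theta\theta_5$ is

$$2\,\Omega(\bar\xi,\xi,v_5,x)\,\big[(\xi^TE\xi)(v_5^TEx)-(\xi^TEx)(v_5^TE\xi)\big].\tag{9}$$

This has rank at most two in $x\perp v_1,v_2,v_5$, so it vanishes for all frames.

In the coefficient of $\theta\theta_3$, the $\Omega$ terms now vanish, by alternation at $x=v_3$ and by (9) at $x=v_4$. What remains gives

$$b(\xi^TEx)^2+c(\xi^TE\xi)(x^TEx)=0\qquad(x\in P^\perp).$$

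Suppose $c\ne0$. Then a general codimension-two compression of $E$ has rank at most one, so $\operatorname{rank}E\le1$. Choose $\Pi$ with $E\Pi=0$. Then $R(\Pi)=0$, so $\mathcal R(\Pi)=0$. But $\mathcal R(\Pi)(I-\Pi)=ck(I-\Pi)$, a contradiction.

Hence $c=0$, then $b=0$, and $E=\Lambda$. If $\Omega=0$, this is A2.

**Step 5: degree three.** Suppose $\Omega\ne0$. Then the bracket in (9) vanishes identically. So a general codimension-two compression of $\Lambda$ is a scalar matrix plus a matrix of rank at most one. Since $n\ge6$, in every frame

$$\Lambda_{pi}\Lambda_{qj}=\Lambda_{qi}\Lambda_{pj}\quad\text{for distinct }p,q,i,j.\tag{10}$$

Use the shift $D=\Lambda-\Lambda(I+\Sigma\Lambda)^{-1}\Sigma\Lambda$. This would make $\Phi$ identically zero if $\Omega$ were absent. Thus $\Phi_0=\Phi_1=0$ and $\Phi_2=\Omega(\Theta\Lambda\Pi,\Theta\Lambda\Pi)$. By (10) and alternation, $\Phi_2$ vanishes when $\Pi$ commutes with $\Theta$. So $\Phi_3$ is separable, by taking $s=2$ and $r=3$.

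Let $\Theta$, and hence $\Sigma$, be supported on $U=\operatorname{span}(v_5,v_6)$. Let $5,6\notin K$. By (10), the $U\times U^\perp$ block of $\Lambda$ has the form $fe^T$. For a general frame, $f$, $e$ and the skew matrix $J=\Omega(v_5,v_6,\cdot,\cdot)$ are nonzero.

Without $\Omega$, the optimal $Z$ in B.2 is $Z_0=-u(\Pi e)^T$, with $u=\Theta f+O(\|\Theta\|^2)$. It has rank one, so $\Omega(Z_0,Z_0)=0$. The quadratic part of the objective in $Z$ has inverse $\Theta+O(\|\Theta\|^2)$. Completing the square at $Z_0$ gives

$$\Phi_3=-\theta_5\theta_6(\theta_5f_5^2+\theta_6f_6^2)\,|\Pi J\Pi e|^2.$$

Since $\xi^TJ\xi=0$, the $K$-dependent part of the $z^2$ coefficient of $|\Pi J\Pi e|^2$ is

$$(\xi^Te)^2\sum_{j\in K}(v_j^TJ\xi)^2.$$

Exchanging 3 and 4 forces $x^TJ\xi=0$ for all $x\in P^\perp\cap U^\perp$. So $J$ preserves every plane in $U^\perp$. It is therefore both scalar and skew on $U^\perp$, which contradicts $J\ne0$. ∎

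### B.5 Proof of Theorem 2

Put $\ell=\lfloor n/2\rfloor-1\ge5$. Let $\mathbb A$ be the field of real algebraic numbers. Choose positive numbers $s,\beta,p_i,q_i$, for $3\le i\le\ell+1$, that are algebraically independent over $\mathbb A$. Let $\mathbb F$ be the field they generate over $\mathbb A$.

*Step 1: a rectangular problem.* Let $S_\eta$ be the $n\times(\ell+1)$ matrix with these rows, in order:

- $se_2$ and $se_1$, followed by $\ell-1$ zero rows;
- $(e_1+e_2)/\eta$ and $\beta e_1$, followed by the $\ell-1$ rows $p_ie_i+q_ie_1$;
- one more zero row if $n$ is odd.

Let $f(\eta)$ be the minimum of $\|Z-S_\eta\|_F^2$ over matrices of rank at most $k$ with all $Z_{ii}=0$. Given a $k$-dimensional space $V$ containing the rows of $Z$, each row is optimized by projection. The first two rows are projected onto $V\cap e_1^\perp$ and $V\cap e_2^\perp$.

As $\eta\downarrow0$, the optimal spaces approach those containing $e_1+e_2$. The costs of the other rows are continuous near such spaces. So $f(\eta)$ tends to the minimum $f_0$ over them.

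Write such a space as $\operatorname{span}(e_1+e_2)\oplus\operatorname{range}\Pi$. Here $\Pi$ is a projector of rank $k-1$ on the $\ell$-dimensional space $(e_1+e_2)^\perp$. Put

$$e=\frac{e_1-e_2}{\sqrt2},\qquad\tau=e^T\Pi e,\qquad M=\sum_i\Big(p_ie_i+\frac{q_ie}{\sqrt2}\Big)\Big(p_ie_i+\frac{q_ie}{\sqrt2}\Big)^T.$$

The projector onto $V$ has entries $(1+\tau)/2$ in positions $(1,1)$ and $(2,2)$, and $(1-\tau)/2$ in position $(1,2)$. So each of the first two rows costs $s^2(1-\tau)/(1+\tau)$, and

$$f_0=\min_\Pi\ \operatorname{tr}(M(I-\Pi))+\frac{\beta^2}2(1-\tau)+2s^2\frac{1-\tau}{1+\tau}.$$

A minimizer commutes with $M+\mu ee^T$, where

$$\mu=\beta^2/2+4s^2y,\qquad y=(1+\tau)^{-2}.\tag{11}$$

*Step 2: a plane curve.* The eigenvalues $\lambda_i(\mu)$ of $M+\mu ee^T$ are the solutions of

$$\mu=\lambda-\frac12\sum_iq_i^2-\frac12\sum_i\frac{p_i^2q_i^2}{\lambda-p_i^2}.$$

They are distinct for real $\mu$. Up to changes of coordinates, the right side is a general rational function of degree $\ell$. It is therefore simply branched, and its monodromy is the full symmetric group on the $\ell$ eigenvalues.

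The eigenprojector indexed by a $(k-1)$-subset $I$ has $\tau_I=\sum_{i\in I}\lambda_i'(\mu)\ge0$. These functions are distinct. Indeed, suppose $\sum_I\lambda_i-\sum_{I'}\lambda_i$ were constant. Transposing an index in $I\setminus I'$ with one in $I'\setminus I$ would then force two eigenvalues to coincide.

Monodromy permutes the $\tau_I$ transitively. So the points $(\mu,(1+\tau_I)^{-2})$ lie on one irreducible plane curve. It is defined over $\mathbb A(p,q)$ and has degree $d\ge\binom\ell{k-1}\ge5$.

The uniform position theorem says that the intersection of a general line with an irreducible plane curve in characteristic zero has full symmetric monodromy group (Arbarello et al., 1985, Chapter III). Equation (11) defines a general line. Adjoining the square roots $\beta,s$ of its parameters leaves a group containing $\mathrm{Alt}(d)$.

At our general parameter values, $f_0$ is an analytic algebraic function, and $\partial f_0/\partial\beta=\beta(1-\tau)$ at a minimizer. This derivative lies in $\mathbb F(f_0)$. Hence so does the intersection point $(\mu,y)$, and $\mathrm{Gal}(f_0/\mathbb F)$ involves $\mathrm{Alt}(d)$. By Lemma 3, the same holds for $f(\eta)$ at a small transcendental $\eta$, which we now fix.

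*Step 3: return to the autoencoder.* Let $S$ be the symmetric $n\times n$ matrix whose first $\ell+1$ columns are $S_\eta$ and whose remaining diagonal block is zero. It has zero diagonal. Let $D$ be diagonal, with its first $\ell+1$ entries equal to $1$ and the rest equal to $\varepsilon$. Put

$$G_\varepsilon=D(I+\varepsilon^2S)D.$$

The substitution $W=\varepsilon^2D^{-1}ZD$ preserves both constraints. In terms of the columns $z_j$ of $Z$ and $s_j$ of $S$, the loss becomes

$$\operatorname{tr}D^2+\varepsilon^4\sum_jD_{jj}^2\big(z_j^T(I+\varepsilon^2S)z_j-2s_j^Tz_j\big).$$

Columns beyond $\ell+1$ contribute at least $-O(\varepsilon^2)$ to the sum, and they may be set to zero. Therefore

$$\varepsilon^{-4}\big(v(G_\varepsilon)-\operatorname{tr}D^2\big)+\|S_\eta\|_F^2\longrightarrow f(\eta).$$

Apply Lemma 3 and fix a small transcendental $\varepsilon$. Apply it once more to $G'=G_\varepsilon+\delta G_1$ as $\delta\downarrow0$. Here $G_1$ is symmetric, with positive entries algebraically independent of everything chosen so far.

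We obtain a positive definite $G'$ with algebraically independent entries such that $\mathrm{Gal}(v(G')/\mathbb A(G'))$ involves $\mathrm{Alt}(d)$. Near this general point, the semialgebraic function $v$ is one analytic branch. Its monodromy group has index at most two in that Galois group, so the branch is $d$-hard. Homogeneity extends this neighbourhood to an open cone, and Lemma 1 finishes the proof. ∎

### B.6 Proof of Corollary 1

We first place $X^TX$ in the relevant region. In part 1, the law of large numbers gives $X^TX\in\mathcal U_\gamma$ with probability tending to one.

For part 2, divide the diagonal of $G'$ in B.5 by $1+\kappa$. For small $\varepsilon$ and $\delta$, the result has positive entries and is strictly diagonally dominant. It is thus a strictly positive combination of the matrices $xx^T$ in which $x$ has one or two ones. These form a basis of the symmetric matrices. A small multiple of the result is therefore the second moment of a distribution with full support. For this distribution and all nearby ones, $X^TX+\Lambda$ lies in the cone of Theorem 2 with probability tending to one.

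In either region, the optimal loss is a root of a fixed irreducible polynomial over the field of rational functions of $X^TX$. Its Galois group involves the required alternating group. We use two standard facts from the theory of Hilbert irreducibility (Serre, 1992, Chapter 3):

- Rational specializations outside a *thin set* remain irreducible and have the same Galois group.
- The integer points of a thin set occupy an arbitrarily small fraction of the residue classes modulo a suitable integer $q$.

The matrix $X^TX$ modulo $q$ is a random walk. Its steps include zero and generate all symmetric matrices modulo $q$, so it converges to the uniform distribution. It therefore lies in the thin set with probability tending to zero. Outside that set, the argument of Lemma 1 applies over $\mathbb Q$. ∎
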